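# Global Convergence of Non-Convex Blind Calibration down to the Identifiability Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*— Cambareri and Jacques proved that projected gradient descent recovers a signal in $\mathbb R^n$ and $m$ sensor gains from $p$ random snapshots, if the gains are nearly constant, the starting point is accurate and $mp$ is large enough. We show that none of these conditions is needed. When the gains are constrained by their dynamic range, descent on the same objective converges linearly from every starting point, for all positive gains and all sensing matrices that determine the solution, and it is stable under noise. For generic matrices, recovery thus holds exactly when $mp\ge n+m-1$. For sub-Gaussian sensing we also prove that the original algorithm converges at a dimension-free rate, for gain deviations of up to 100%, once $mp\gtrsim n+m\log m$. This order is optimal for that class.**

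## 1 Introduction

A sensor array with unknown gains can be calibrated without training signals if it observes one signal through several sensing matrices. We study the model of Cambareri and Jacques [1],

$$y_l=\mathrm{diag}(d)\,A_lx+n_l,\qquad l\in[p],\tag{1}$$

where $x\in\mathbb R^n\setminus\{0\}$ and $d\in\mathbb R^m_+$ are unknown, $m\ge2$, and the matrices $A_l\in\mathbb R^{m\times n}$, with rows $a_{i,l}^\top$, are known. The noise is arbitrary and has level $\sigma^2:=\frac1{mp}\sum_l\|n_l\|_2^2$. We fix the scaling ambiguity by taking $d\in\Pi_+^m:=\{\gamma\in\mathbb R^m_+:\mathbf 1^\top\gamma=m\}$.

The main theorem of [1] concerns projected gradient descent (PGD) on the bilinear least-squares objective, started at a back-projection of the data. It requires sub-Gaussian rows, a gain deviation $\rho=\|d-\mathbf 1\|_\infty<1/9$, and $\sqrt{mp}\gtrsim(n+m)\log n$. Its contraction factor is never below $1-1/(32m)$. The same authors later obtained a nearly linear sample complexity, again for small $\rho$ [2].

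Other approaches use the fact that (1) is linear in the reciprocal gains [3, 4]. Any identifiable noiseless instance can therefore be solved by linear algebra, and Ling and Strohmer [5] proved stability of this method for random matrices. Generic identifiability in a related model is studied in [6]. For the bilinear objective, results on blind deconvolution also apply [7, 8]. The closest is that of Pinilla and Egiazarian [9]. They eliminate one factor by least squares and exclude spurious stationary points on a set around a spectral estimate. In our notation they need Gaussian sensing and $mp\gtrsim n+m\log m$, and their worst-case iteration bound grows with $m$.

These guarantees for the bilinear objective all rest on near-isometry properties of the sensing operator. Our main result, Theorem 1, needs only positive gains and a unique solution. Theorem 2 adds a dimension-free rate in the random setting. Table 1 gives a comparison.

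| Result | Method | Sensing | Gains | Sufficient $mp$ | Start |
|---|---|---|---|---|---|
| [1] | PGD | sub-Gaussian | $\rho<1/9$ | $C(n+m)^2\log^2n$ | back-projection |
| [2] | PGD | sub-Gaussian | $\rho<1/31$ | $C(n+m)\log^2(m(p+n))$ | back-projection |
| [5] | linearisation | Gaussian | non-zero | $C(n+m)\log^2(n+m)$ | none |
| [9] | elimination, PGD | Gaussian | bounded | $C(n+m\log m)$ | around a spectral estimate |
| Theorem 1 | PGD | any identifiable | positive | $n+m-1$ (generic $A_l$) | arbitrary |
| Theorem 2 | PGD | sub-Gaussian | $\rho\le1$ | $C(n+m\log m)$ | back-projection |

Table 1: Recovery guarantees for (1).

## 2 A Non-Convex Approach with Positive Gains

For families $X=(X_i)_{i\in[m]}$ of scalars or vectors we write

$$\operatorname{av}X:=\tfrac1m\sum_iX_i,\qquad\langle X,X'\rangle:=\tfrac1m\sum_iX_i^\top X_i',\qquad|X|^2:=\langle X,X\rangle .$$

Products and quotients of families are taken index by index. We group the data by sensor: $B_i\in\mathbb R^{p\times n}$ has rows $a_{i,l}^\top/\sqrt p$, and $Y_i:=(y_{i,l}/\sqrt p)_{l\in[p]}=d_iB_ix+\nu_i$, so that $|\nu|=\sigma$. For $z=(\xi,\gamma)$, the problem is

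$$\min_{z\in\mathbb R^n\times\mathcal G}f(z),\qquad f(z):=\frac1{2mp}\sum_l\|\mathrm{diag}(\gamma)A_l\xi-y_l\|_2^2=\tfrac12|r|^2,\tag{2}$$

where $r_i:=\gamma_iB_i\xi-Y_i$ and $\mathcal G\subset\Pi^m_+$ is closed and convex. The noiseless residual and objective are $r^0:=r+\nu$ and $f^0:=\frac12|r^0|^2$. We use the error measure of [1],

$$\Delta(z):=\|z-(x,d)\|^2,\qquad\|(e,h)\|^2:=\|e\|_2^2+\|x\|_2^2\,|h|^2 .$$

Two choices of $\mathcal G$ will matter:

$$\mathcal C_\rho:=\{\gamma\in\Pi^m_+:\|\gamma-\mathbf 1\|_\infty\le\rho\},\qquad\mathcal K_K:=\{\gamma\in\Pi^m_+:\max_i\gamma_i\le K\min_i\gamma_i\}.$$

The first is the set used in [1]. The second is a polytope that bounds the dynamic range by $K\ge1$, and projecting on it is a convex quadratic program. It contains $\mathcal C_\rho$ when $K=\frac{1+\rho}{1-\rho}$, and every positive $d$ lies in some $\mathcal K_K$.

> 1: Choose $z_0=(\xi_0,\gamma_0)\in\mathbb R^n\times\mathcal G$ and $\mu_\xi,\mu_\gamma>0$.
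> 2: **for** $k=0,1,\dots$ **do**
> 3: $\quad\xi_{k+1}:=\xi_k-\mu_\xi\nabla_\xi f(z_k)$
> 4: $\quad\gamma_{k+1}:=P_{\mathcal G}\big(\gamma_k-\mu_\gamma\nabla_\gamma f(z_k)\big)$
> 5: **end for**

Algorithm 1: Projected gradient descent on (2).

For $\mathcal G=\mathcal C_\rho$ this is the fixed-step iteration analysed in [1], since centring the gain gradient beforehand does not change the projection. The normalised step sizes are

$$\mu_1:=\mu_\xi,\qquad\mu_2:=\mu_\gamma\|x\|_2^2/m,\qquad\mu:=\min\{\mu_1,\mu_2\}.$$

The analysis in [1] tests the gradient against $z-(x,d)$. We test it instead against

$$w(z):=\Big(\alpha\xi-x,\ \frac{\gamma^2}{d}-\alpha\gamma\Big),\qquad\alpha:=\operatorname{av}(\gamma^2/d).$$

The derivative of $r_i$ along $w$ is

$$\gamma_iB_i(\alpha\xi-x)+\Big(\frac{\gamma_i^2}{d_i}-\alpha\gamma_i\Big)B_i\xi=\frac{\gamma_i}{d_i}\,r_i^0 .$$

Hence, for any sensing matrices, the directional derivative of $f$ is

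$$Df(z)[w]=\frac1m\sum_i\frac{\gamma_i}{d_i}\,r_i^\top r_i^0 .\tag{3}$$

Without noise, this is a sum of squared residuals with positive weights.

Up to normalisation, $-w$ points straight at the solution in the reciprocal coordinates of [3–5]. Identity (3) is an analogue of the quasi-convexity identity for rational transfer functions of Hardt, Ma and Recht [10], who trace such properties to work on passivity by Söderström and Stoica. Positivity is also known to remove spurious minima in rank-one robust PCA [11]. To use (3) here we need a global error bound, and a set $\mathcal G$ for which $-w$ is a feasible direction. Section 4 shows that the obvious sets fail.

## 3 Recovery Guarantees

All proofs for this section are in the Appendix. For positive $d$, call an instance *identifiable* if $(x,d)$ is the only zero of $f^0$ with positive $\gamma\in\Pi^m_+$. Put $J(e,h)_i:=B_i(d_ie+h_ix)$ and

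$$\lambda:=\min\big\{|J(e,h)|^2:\ \|(e,h)\|=1,\ \operatorname{av}h=0\big\},\qquad L:=\Big\|\frac1m\sum_iB_i^\top B_i\Big\|_{\rm op}.$$

Thus $\lambda$ is the smallest curvature of $f^0$ at the solution. This local quantity controls the error everywhere.

**Proposition 1** (Identifiability and Error Bound)**.** *Let $d$ be positive.*

1. *If $\gamma,d\in\mathcal K_K$, then $\lambda\,\Delta(\xi,\gamma)\le6K^9f^0(\xi,\gamma)$ for all $\xi\in\mathbb R^n$.*
2. *The instance is identifiable if and only if $\lambda>0$.*
3. *If $mp<n+m-1$, then $\lambda=0$. Otherwise $\lambda>0$ for Lebesgue-almost all $(A_l)_{l\in[p]}$.*

We consider two settings:

- **(A)** $\mathcal G=\mathcal K_K$ and $d\in\mathcal K_K$, for any $K\ge1$.
- **(B)** $\mathcal G=\mathcal C_{1/3}$, $d\in\mathcal C_{1/9}$ and $K:=2$.

Setting (A) covers all positive gains. Setting (B) covers all gains allowed in [1], using the algorithm of [1] with radius $1/3$. In both, $\mathcal G\subset\mathcal K_K$.

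**Proposition 2** (Global Regularity Condition)**.** *In setting (A) or (B), for all sensing matrices, all $z\in\mathbb R^n\times\mathcal G$ and $w=w(z)$,*

$$z-tw\in\mathbb R^n\times\mathcal G\quad\text{for }0\le t\le1/(2K^2),\qquad\text{(Feasibility)}$$

$$\|w\|^2\le3K^5\Delta(z),\qquad\text{(Bounded direction)}$$

$$Df(z)[w]\ge K^{-2}\big(f(z)+f^0(z)\big)-\tfrac12K^2\sigma^2.\qquad\text{(Descent)}$$

A stationary point of (2) must have $Df(z)[w]\le0$, and so $\lambda\Delta(z)\le3K^{13}\sigma^2$. In particular, an identifiable noiseless instance has no stationary point other than the solution. The same inequalities give our main result.

**Theorem 1** (Global Convergence on Every Identifiable Instance)**.** *Consider any identifiable instance in setting (A) or (B), and any $z_0\in\mathbb R^n\times\mathcal G$. If*

$$\mu_\xi\le\frac1{3K^2L},\qquad\mu_\gamma\le\frac1{10K^2\big(f(z_0)+f(0,\mathbf 1)\big)},\tag{4}$$

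*then for all $k\ge0$ the iterates of Algorithm 1 satisfy*

$$\Delta(z_k)\le\frac{12K^9}{\lambda}\left[\Big(1-\frac{\mu\lambda}{9K^{18}}\Big)^kf(z_0)+K^4\sigma^2\right].$$

*In particular, let $\sigma=0$ and $mp\ge n+m-1$, and let the sensing matrices have a joint density. Then almost surely $z_k\to(x,d)$ linearly from every starting point.*

The bounds (4) can be computed from the data. We have not optimised the powers of $K$.

To read off an iteration count, take $\sigma=0$, $z_0=(0,\mathbf 1)$ and equality in (4). Then $f(z_0)\le K^2L\|x\|_2^2/2$ and $\mu\ge1/(10K^4Lm)$. Therefore $\Delta(z_k)\le\epsilon\|x\|_2^2$ after

$$O_K\Big(m\,\frac L\lambda\,\log\Big(2+\frac{L}{\lambda\epsilon}\Big)\Big)\tag{5}$$

iterations. With enough random measurements, the gain step can be of order $m$ times larger and any bounded convex constraint can be used.

**Theorem 2** (Dimension-Free Rate)**.** *Let $\sigma=0$, and let the $a_{i,l}$ be i.i.d., centred, isotropic and sub-Gaussian. Let $\mathcal G\subset\Pi_+^m\cap[0,K]^m$ be closed and convex, with $d,\mathbf 1\in\mathcal G$. There are $c,C,\mu_0>0$, depending only on $K$ and the sub-Gaussian norm, such that the following holds. If $\mu_1,\mu_2\le\mu_0$ and*

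$$mp\ge C\mu^{-2}(n+m\log m),$$

*then with probability at least $1-4\exp(-c\mu^2p)$, Algorithm 1 started at $z_0=\big(\frac1{mp}\sum_lA_l^\top y_l,\ \mathbf 1\big)$ satisfies*

$$\Delta(z_k)\le C(1-c\mu)^k\|x\|_2^2\qquad\text{for all }k\ge0.$$

*If also $\mathcal G\subset\mathcal K_K$, then on the same event this bound holds for every $z_0\in\mathbb R^n\times\mathcal G$ with $\|\xi_0\|_2\le K\|x\|_2$.*

Take $\mathcal G=\mathcal C_\rho$ with any $\rho\le1$, $K=2$ and $\mu_1=\mu_2=\mu_0$. The algorithm, initialisation and sensing model are then exactly those of [1, Theorem 1]. Accuracy $\epsilon$ is reached in $O(\log(1/\epsilon))$ iterations from $O(n+m\log m)$ measurements, with constants independent of $\rho$.

## 4 Phase Transition and Examples

We examine the sharpness of these results analytically. Throughout this section $\sigma=0$ and $d$ is positive.

**Exact Phase Transition:** Let the sensing matrices have a joint density, in setting (A) or (B). For $mp<n+m-1$ the instance is never identifiable. For $mp\ge n+m-1$, Algorithm 1 succeeds with probability one. Two snapshots therefore suffice whenever $m\ge n-1$. For Gaussian sensing, the next bound shows that (5) is polynomial even at the threshold.

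**Proposition 3** (Gaussian Conditioning)**.** *Let the $a_{i,l}$ be i.i.d. $\mathcal N(0,I_n)$, with $n\ge3$, $d\in\mathcal K_K$ and $M:=mp-m-n+2\ge1$. For $\zeta\in(0,1)$, with probability at least $1-2\zeta-2\exp(-mp/2)$,*

$$L\le9,\qquad\lambda^{-1}\le CK^5\zeta^{-2}(m/\zeta)^{2/p}\,(mp/M)^2,$$

*where $C$ is an absolute constant.*

**The Logarithm in Theorem 2 Is Necessary:** Take independent symmetric $\pm1$ entries and $x=(1,1,0,\dots,0)^\top$. The events $B_ix=0$ are independent and have probability $2^{-p}$. If $p\le\frac12\log_2m$, one of them occurs with probability at least $1-\exp(-\sqrt m)$, and the data then carry no information on that gain. Together with Proposition 1, this shows that any method needs $mp\gtrsim n+m\log m$ over the sub-Gaussian class.

**The Full Simplex Has Spurious Minima:** Let $\mathcal G=\Pi^m_+$, with Gaussian sensing and $n\ge p+m-1$. Almost surely, the rows of $B_1$ and the vectors $B_i^\top Y_i$, $i\ge2$, are linearly independent. So there is a $\xi'$ with $mB_1\xi'=Y_1$ and $Y_i^\top B_i\xi'=-1$ for $i\ge2$.

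Put $z'=(\xi',(m,0,\dots,0))$. At feasible points near $z'$ we have $\|r_i\|_2\ge\|Y_i\|_2$ for $i\ge2$. At $z'$ equality holds and $r_1=0$. Hence $z'$ is a local minimiser with $f(z')>0$.

**A Tight Box Can Have Spurious Minima:** Theorem 1 does not extend to $d\in\mathcal G=\mathcal C_\rho$, for any $\rho\in(0,1)$. Take $m=3$, $n=p=2$, $x=(1,0)^\top$ and

$$d=(1+\rho,\,1-\rho,\,1),\quad d'=(1+\rho,\,1,\,1-\rho),\quad a_{i,1}=(1/d_i,\,1/d_i')^\top,\quad a_{i,2}=(0,\epsilon)^\top .$$

Then $f=F+\frac{\epsilon^2}{12}\xi_2^2\|\gamma\|_2^2$, where $F=\frac1{12}\sum_i(\gamma_ia_{i,1}^\top\xi-1)^2$ and $\xi_2$ is the second entry of $\xi$. For $\epsilon>0$, a zero of $f$ has $\xi_2=0$ and then $\gamma=d$. So the instance is identifiable.

The point $z'=((0,1)^\top,d')$ is an isolated feasible zero of $F$. To see this, write a nearby feasible zero as $\xi=S\cdot(t,1-t)^\top$. Then $\gamma=H/S$, where $H_i=(t/d_i+(1-t)/d'_i)^{-1}$ and $S=\operatorname{av}H$. The constraint $\gamma_1\le1+\rho$ forces $S\ge1$. If $t>0$, the strict inequality between harmonic and arithmetic means gives $S<1$. If $t<0$, then $\gamma_3\le H_3<1-\rho$. Hence $t=0$ and $S=1$.

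It follows that $F\ge\eta>0$ on the feasible part of a small sphere around $z'$, while $f(z')<\eta$ for small $\epsilon$. So $f$ has a local minimiser inside this sphere. It differs from $(x,d)$ and is a fixed point of Algorithm 1.

## 5 Conclusion

With positive gains and a bound on their dynamic range, projected gradient descent solves the blind calibration problem whenever its solution is unique. Randomness and oversampling affect only the speed and the sensitivity to noise. For sub-Gaussian sensing, the speed is independent of the dimensions at the optimal order $mp\asymp n+m\log m$. Our proofs use fixed step sizes and real non-negative gains. We leave line searches and unknown phases open.

## Appendix: Proofs

Dividing $x$, $\xi$ and the data by $\|x\|_2$ preserves $\lambda$, $L$, and the iteration with given $\mu_1,\mu_2$. We therefore assume $\|x\|_2=1$. For a point $z$ we write $e:=\xi-x$ and $h:=\gamma-d$. We write $BX$ for the family $(B_iX_i)_i$.

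If $\gamma\in\Pi_+^m\cap[0,K]^m$, then $1\le|\gamma|^2\le K$, and every family $X$ satisfies

$$|X-\gamma\operatorname{av}X|\le|X-\operatorname{av}X|+|\gamma-\mathbf 1|\,\|\operatorname{av}X\|_2\le|\gamma|\,|X|\le\sqrt K\,|X|.\tag{6}$$

The middle step is the Cauchy–Schwarz inequality, using $1+|\gamma-\mathbf 1|^2=|\gamma|^2$. If $\gamma,d\in\mathcal K_K$, their entries lie in $[1/K,K]$, so $K^{-2}\le\gamma_i/d_i\le K^2$.

### A. Proof of Proposition 1

*Part 1.* Let $\beta:=\operatorname{av}(d^2/\gamma)$ and $g:=\beta d-d^2/\gamma$. Then $\operatorname{av}g=0$ and $J(\xi-\beta x,g)=(d/\gamma)\,r^0$, so

$$\lambda\big(\|\xi-\beta x\|_2^2+|g|^2\big)\le2K^4f^0 .$$

The family $s:=(\gamma/d)g=\beta\gamma-d$ satisfies $|s|\le K^2|g|$, $\operatorname{av}s=\beta-1$ and $s-\gamma\operatorname{av}s=h$. Hence $(\beta-1)^2\le K^4|g|^2$, and $|h|^2\le K^5|g|^2$ by (6). Therefore

$$\Delta\le2\|\xi-\beta x\|_2^2+2(\beta-1)^2+|h|^2\le3K^5\big(\|\xi-\beta x\|_2^2+|g|^2\big).$$

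The two displays give the claim.

*Part 2.* If $\lambda>0$, apply Part 1 to any positive zero of $f^0$, with $K$ large enough.

If $\lambda=0$, take $(u,v)\ne0$ with $J(u,v)=0$ and $\operatorname{av}v=0$. Then $d_iB_i(x+tu)=(d_i-tv_i)B_ix$. So for small $t$, the point $(x+tu,\ d^2/(d-tv))$ is a zero of $f^0$ with positive gains. These gains have mean $1+O(t^2)$. Rescaling to mean one gives zeros $(x,d)+t(u,v)+O(t^2)$, so the instance is not identifiable.

*Part 3.* The map $J$ sends a space of dimension $n+m-1$ into $\mathbb R^{mp}$, which proves the first claim. Its Gram determinant is a polynomial in the entries of the $A_l$. For the second claim it thus suffices to give one injective example.

Take $a_{i,1}=x$ for all $i$, and include a basis of $x^\perp$ among the other $m(p-1)\ge n-1$ rows. If $J(u,v)=0$, the basis rows give $u=\beta x$ for some $\beta$. The first snapshot then gives $\beta d+v=0$. Averaging yields $\beta=0$, so $(u,v)=0$. ∎

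### B. Proof of Proposition 2

*Feasibility.* The gain part of $z-tw$ is $\gamma_i'=(1+t\alpha)\gamma_i-t\gamma_i^2/d_i$. It has mean one by the definition of $\alpha$.

In setting (A), let $b:=\min_id_i\ge1/K$ and $\psi(s):=(1+t\alpha)s-ts^2/b$. For $t\le1/(2K^2)$, the function $\psi$ is increasing on $[0,K]$, with $\psi(0)=0$. Since $b\le d_i,d_j\le Kb$ and $\gamma_i/K\le\gamma_j$, we obtain for all $i,j$

$$0\le\psi(\gamma_i)\le\gamma_i'\le K\psi(\gamma_i/K)\le K\psi(\gamma_j)\le K\gamma_j' .$$

Thus $\gamma'\in\mathcal K_K$.

In setting (B), we first show $1\le\alpha\le6/5$. The lower bound is the Cauchy–Schwarz inequality. For the upper bound, note that

$$s^2/b\le\tfrac65+2(s-1)-\tfrac65(b-1)\qquad\text{for }(s,b)\in[\tfrac23,\tfrac43]\times[\tfrac89,\tfrac{10}9].$$

Indeed, the left side is jointly convex and the inequality holds at the four corners. Averaging it over $(s,b)=(\gamma_i,d_i)$ gives $\alpha\le6/5$.

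Now $\gamma_i'=\psi_i(\gamma_i)$, where $\psi_i(s):=s+ts(\alpha-s/d_i)$ is increasing on $[\frac23,\frac43]$ for $t\le1/8$. Since $\frac{2}{3d_i}\le1\le\alpha\le\frac65\le\frac4{3d_i}$, we have $\psi_i(\frac23)\ge\frac23$ and $\psi_i(\frac43)\le\frac43$. Thus $\gamma'\in\mathcal C_{1/3}$.

*Bounded direction.* Let $s:=\gamma h/d$. Then $|s|\le K^2|h|$, $\operatorname{av}s=\alpha-1$, and

$$w=\big(\alpha e+(\operatorname{av}s)\,x,\ s-\gamma\operatorname{av}s\big).$$

Since $\alpha\le K^2$, (6) gives $\|w\|^2\le2K^4\|e\|_2^2+2K^4|h|^2+K^5|h|^2\le3K^5\Delta$.

*Descent.* Insert $2r_i^\top r_i^0=\|r_i\|_2^2+\|r_i^0\|_2^2-\|\nu_i\|_2^2$ in (3), and use $K^{-2}\le\gamma_i/d_i\le K^2$. ∎

### C. Proof of Theorem 1

We compare a step of the algorithm with a step along a feasible direction. This comparison is standard under Polyak–Łojasiewicz and hidden-convexity conditions [12, 13].

**Lemma 1** (One Step)**.** *Let $\mathcal G\subset[0,K]^m$, and let $z^+=z+(u,v)$ be the iterate following $z$. If $z-t\tilde w\in\mathbb R^n\times\mathcal G$, then*

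$$f(z^+)\le f(z)-t\,Df(z)[\tilde w]+\frac{t^2}{2\mu}\|\tilde w\|^2+R-Q(u,v),$$

*where*

$$Q(u,v):=\frac{\|u\|_2^2}{2\mu_1}+\frac{|v|^2}{2\mu_2},\qquad R:=\tfrac32K^2L\|u\|_2^2+\frac1m\sum_iv_i^2\Big(\tfrac12\|r_i\|_2^2+\|B_i\xi\|_2^2\Big).$$

*Proof.* The new residual is $r+(\gamma+v)Bu+vB\xi$. Hence

$$f(z^+)-f(z)-Df(z)[(u,v)]=\langle vr,Bu\rangle+\tfrac12|(\gamma+v)Bu+vB\xi|^2 .$$

The right side is at most $\frac12|vr|^2+(\frac12+K^2)|Bu|^2+|vB\xi|^2\le R$.

By the definition of the projection, $(u,v)$ minimises $Df(z)[\cdot]+Q(\cdot)$ over all feasible increments. Compare it with $-t\tilde w$, and use $Q(\cdot)\le\|\cdot\|^2/(2\mu)$. ∎

Suppose $f(z)\le f(z_0)$. Since $\gamma B\xi=r+Y$ and $|Y|^2=2f(0,\mathbf 1)$, we have $|B\xi|^2\le4K^2(f(z)+f(0,\mathbf 1))$. Using $v_i^2\le\|v\|_2^2$ and then (4),

$$R\le\tfrac32K^2L\|u\|_2^2+5K^2\big(f(z_0)+f(0,\mathbf 1)\big)\|v\|_2^2\le\frac{\|u\|_2^2}{2\mu_\xi}+\frac{\|v\|_2^2}{2\mu_\gamma}=Q(u,v).$$

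Lemma 1 with $t=0$ gives $f(z^+)\le f(z)$. By induction, $R\le Q(u,v)$ at every iteration.

Now take $\tilde w=w(z)$ and $t:=\mu\lambda/(9K^{16})$. Testing the definition of $\lambda$ with a zero gain component gives $\lambda\le K^2L$. So $\mu\lambda\le1/3$, and this $t$ is feasible by Proposition 2. Propositions 1 and 2 give $\|w\|^2\le18K^{14}f^0/\lambda$, and hence $\frac{t^2}{2\mu}\|w\|^2\le tK^{-2}f^0$. This cancels the $f^0$ term from the descent inequality. With $q:=t/K^2=\mu\lambda/(9K^{18})$, we obtain

$$f(z^+)\le(1-q)f(z)+\tfrac12qK^4\sigma^2 .$$

Therefore $f(z_k)\le(1-q)^kf(z_0)+\frac12K^4\sigma^2$. The stated bound follows from $f^0\le2f+\sigma^2$ and Part 1 of Proposition 1. The last assertion follows from Parts 2 and 3. ∎

### D. Proof of Theorem 2

Let $\delta\in(0,1)$, to be fixed at the end. Consider the event

$$\Big\|\frac1m\sum_is_i(B_i^\top B_i-I)\Big\|_{\rm op}\le\delta\|s\|_\infty\ \ \text{for all }s\in\mathbb R^m,\qquad\max_i\big|\|B_ix\|_2^2-1\big|\le\delta.\tag{7}$$

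Bernstein's inequality [14, Proposition 5.16] states that an average of $N$ independent centred variables of bounded sub-exponential norm exceeds $\delta/2$ in modulus with probability at most $2\exp(-c\delta^2N)$. We apply it to the variables $\pm((a_{i,l}^\top u)^2-1)$, for unit vectors $u$.

By convexity, the first condition in (7) need only be checked for $s\in\{\pm1\}^m$. The norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on a $\frac14$-net of the sphere, and there is such a net with at most $9^n$ points [14, Lemmas 5.2 and 5.4]. So (7) fails with probability at most

$$2^{m+1}9^n\exp(-c\delta^2mp)+2m\exp(-c\delta^2p)\le4\exp(-c\delta^2p/2),$$

provided $mp\ge C\delta^{-2}(n+m\log m)$. We work on (7) from now on. In particular, $L\le2$.

**Lemma 2** (Near-Isometry)**.** *For families $X_i=s_iu+g_ix$ and $X_i'=s_i'u'+g_i'x$,*

$$\big|\langle BX,BX'\rangle-\langle X,X'\rangle\big|\le4\sqrt\delta\,\big(\|s\|_\infty\|u\|_2+|g|\big)\big(\|s'\|_\infty\|u'\|_2+|g'|\big).$$

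*Proof.* Expand into four terms. The $(u,u')$ and $(x,x)$ terms are bounded directly by (7). Since $|sg'|\le\|s\|_\infty|g'|$, each mixed term reduces to showing that

$$\Big|\frac1m\sum_ib_i\,u^\top(B_i^\top B_i-I)x\Big|\le4\sqrt\delta\qquad\text{when }|b|=\|u\|_2=1 .$$

The set $S:=\{i:b_i^2>1/\delta\}$ has at most $\delta m$ elements. By (7), the indices outside $S$ contribute at most $\sqrt\delta$. Also by (7), $\frac1m\sum_{i\in S}\|B_iu\|_2^2\le2\delta$ and $\|B_ix\|_2^2\le2$. By the Cauchy–Schwarz inequality, the terms $b_iu^\top B_i^\top B_ix$ with $i\in S$ contribute at most $2\sqrt\delta$, and the terms $b_iu^\top x$ with $i\in S$ at most $\sqrt\delta$. ∎

In the following steps, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $K$, and $\delta$ is small in terms of $K$.

*Step 1: the objective is comparable to $\Delta$.* For $z\in\mathbb R^n\times\mathcal G$, put $X_i:=\gamma_i\xi-d_ix=\gamma_ie+h_ix$, so that $r=BX$. We have $\operatorname{av}X=e$ and $X-\gamma\operatorname{av}X=hx$. By (6) and the triangle inequality, $|X|^2\asymp\Delta$. Lemma 2 then gives

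$$2f(z)=\big(1+O(\sqrt\delta)\big)|X|^2\asymp\Delta(z).\tag{8}$$

*Step 2: the sublevel set.* Let $\mathcal S:=\{z\in\mathbb R^n\times\mathcal G:f(z)\le f(z_0)\}$. The back-projection is $\xi_0=\frac1m\sum_id_iB_i^\top B_ix$, so (7) gives $\|\xi_0-x\|_2\le K\delta$. Both kinds of starting point thus have $\Delta(z_0)\lesssim1$. By (8), $\Delta\lesssim1$ on $\mathcal S$.

Define $\chi:=\langle\gamma,d\rangle/|\gamma|^2\in[0,\sqrt K]$ and $\tau:=|d|^2/|\gamma|^2$. Then

$$|X|^2=|\gamma|^2\big(\|\xi\|_2^2-2\chi\,\xi^\top x+\tau\big)\ge|d|^2-\chi^2|\gamma|^2.\tag{9}$$

We claim that $\chi\gtrsim1$ on $\mathcal S$. If $\mathcal G\subset\mathcal K_K$, then $\chi\ge K^{-2}$ everywhere. For the back-projection start, the value of $|X|^2$ at $z_0$ is $\|\xi_0-x\|_2^2+|d|^2-1$. By (8), $|X|^2\le|d|^2-\frac12$ on $\mathcal S$ for small $\delta$. Then (9) gives $\chi^2\ge1/(2K)$.

*Step 3: a descent direction.* Let

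$$\tilde w:=(\omega,h),\qquad\omega:=(2\chi-1)\xi-\tau x=(2\chi-1)e-\frac{|h|^2}{|\gamma|^2}\,x .$$

Then $\|\tilde w\|^2\lesssim\Delta$. By convexity, $z-t\tilde w$ is feasible for $t\in[0,1]$. We have $Df(z)[\tilde w]=\langle BX,BX'\rangle$, where

$$X_i':=\gamma_i\omega+h_i\xi=(2\chi\gamma_i-d_i)\xi-\tau\gamma_ix .$$

Expanding, and using the equality in (9),

$$\langle X,X'\rangle=|\gamma|^2\Big[\big(\chi\|\xi\|_2^2-\tau\,\xi^\top x\big)-\big((2\chi^2-\tau)\,\xi^\top x-\tau\chi\big)\Big]=\chi|X|^2 .$$

The same coefficient $\chi$ appears in [9] for the objective with the signal eliminated.

The family $X'$ is the sum of $(\gamma_i\omega)_i$ and $(h_ie+h_ix)_i$, and $\|h\|_\infty\le K$. Applying Lemma 2 to each summand gives, on $\mathcal S$,

$$Df(z)[\tilde w]\ge\chi|X|^2-O(\sqrt\delta)\,\Delta\gtrsim f(z).$$

*Step 4: contraction.* Let $z\in\mathcal S$, and let $(u,v)$ be as in Lemma 1. From $r_i=\gamma_iB_ie+h_iB_ix$ and $\xi=e+x$,

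$$\tfrac12\|r_i\|_2^2+\|B_i\xi\|_2^2\le3K^2\big(\|B_ie\|_2^2+2\big).$$

Since $\|v\|_\infty\le K$, (7) with $s_i=v_i^2$ gives $\frac1m\sum_iv_i^2\|B_ie\|_2^2\le(|v|^2+K^2\delta)\|e\|_2^2$. Hence

$$R\le3K^2\|u\|_2^2+3K^2(2+\Delta)|v|^2+3K^4\delta\Delta .$$

As $\Delta\lesssim1$, the first two terms together are at most $Q(u,v)$ once $\mu_0$ is small. Lemma 1, Step 3 and (8) now give constants $c_1,C_1>0$, depending only on $K$, such that

$$f(z^+)\le\big(1-c_1t+C_1t^2/\mu+C_1\delta\big)f(z)\qquad\text{for }t\in[0,1].$$

Take $t=c_1\mu/(2C_1)$ and $\delta=c_1^2\mu/(8C_1^2)$. Decreasing $\mu_0$ ensures $t\le1$ and all earlier smallness conditions on $\delta$. The factor becomes $1-c_1^2\mu/(8C_1)$. Thus $z^+\in\mathcal S$, and induction together with (8) proves the theorem. ∎

### E. Proof of Proposition 3

We use three standard bounds. Let $G$ be an $N\times k$ standard Gaussian matrix with $N\ge k\ge2$.

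- $\|G\|_{\rm op}\le3\sqrt N$ with probability at least $1-2\exp(-N/2)$ [14, Corollary 5.35].
- $s_{\min}(G)\ge\zeta(N-k+1)/(3\sqrt N)$ with probability at least $1-\zeta$. This follows from [15, Proposition A.3], which is based on [16].
- A chi-squared variable with $p$ degrees of freedom is below $p\theta$, for $\theta\in(0,1)$, with probability at most $(3\theta)^{p/2}$, by Chernoff's bound.

The first bound gives $L\le9$. The third gives $\min_i\|B_ix\|_2^2\ge\theta:=\frac13(\zeta/m)^{2/p}$ with probability at least $1-\zeta$.

Let the columns of $V$ and $U_i$ be orthonormal bases of $x^\perp$ and $(B_ix)^\perp$. The matrices $B_iV$ are independent of the vectors $B_ix$. Stacking the blocks $\sqrt p\,U_i^\top B_iV$ therefore gives an $m(p-1)\times(n-1)$ standard Gaussian matrix. With probability at least $1-\zeta$, its smallest singular value is at least $s_0\sqrt{mp}$, where $s_0:=\zeta M/(3mp)$.

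Take $(u,v)$ with $\operatorname{av}v=0$. Write $u=u_\perp+\beta x$ with $u_\perp\perp x$, and put $g:=\beta d+v$. Then $J_i:=J(u,v)_i=d_iB_iu_\perp+g_iB_ix$. Applying $U_i^\top$ gives $\|u_\perp\|_2\le K|J|/s_0$. Consequently

$$\sqrt\theta\,|g|\le|J|+3K\|u_\perp\|_2\le4K^2|J|/s_0 .$$

Finally, $\beta=\operatorname{av}g$ and $v=g-d\operatorname{av}g$. By (6),

$$\|(u,v)\|^2\le\|u_\perp\|_2^2+2K|g|^2\le\frac{33K^5}{\theta s_0^2}\,|J|^2 ,$$

which is the stated bound on $\lambda^{-1}$. ∎

## References

[1] V. Cambareri and L. Jacques, "A non-convex approach to blind calibration for linear random sensing models," in *Proc. iTWIST'16*, 2016.

[2] V. Cambareri and L. Jacques, "Through the haze: a non-convex approach to blind gain calibration for linear random sensing models," *Information and Inference*, vol. 8, no. 2, pp. 205–271, 2019.

[3] L. Balzano and R. Nowak, "Blind calibration of networks of sensors: Theory and algorithms," in *Networked Sensing Information and Control*. Springer, 2008, pp. 9–37.

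[4] C. Bilen, G. Puy, R. Gribonval, and L. Daudet, "Convex optimization approaches for blind sensor calibration using sparsity," *IEEE Transactions on Signal Processing*, vol. 62, no. 18, pp. 4847–4856, 2014.

[5] S. Ling and T. Strohmer, "Self-calibration and bilinear inverse problems via linear least squares," *SIAM Journal on Imaging Sciences*, vol. 11, no. 1, 2018.

[6] Y. Li, K. Lee, and Y. Bresler, "Optimal sample complexity for blind gain and phase calibration," arXiv:1512.07293.

[7] X. Li, S. Ling, T. Strohmer, and K. Wei, "Rapid, robust, and reliable blind deconvolution via nonconvex optimization," *Applied and Computational Harmonic Analysis*, vol. 47, no. 3, 2019.

[8] C. Ma, K. Wang, Y. Chi, and Y. Chen, "Implicit regularization in nonconvex statistical estimation," *Foundations of Computational Mathematics*, vol. 20, 2020.

[9] S. Pinilla and K. Egiazarian, "Blind deconvolution via invex optimization," arXiv:2612.49735.

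[10] M. Hardt, T. Ma, and B. Recht, "Gradient descent learns linear dynamical systems," *Journal of Machine Learning Research*, vol. 19, 2018.

[11] S. Fattahi and S. Sojoudi, "Exact guarantees on the absence of spurious local minima for non-negative rank-1 robust principal component analysis," arXiv:1812.11466.

[12] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," in *Proc. ECML PKDD*, 2016.

[13] I. Fatkhullin, N. He, and Y. Hu, "Stochastic optimization under hidden convexity," arXiv:2401.00108.

[14] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012, pp. 210–268.

[15] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Review*, vol. 53, no. 2, pp. 217–288, 2011.

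[16] Z. Chen and J. J. Dongarra, "Condition numbers of Gaussian random matrices," *SIAM Journal on Matrix Analysis and Applications*, vol. 27, no. 3, 2005.
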